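# Active Learning for Decision Trees without a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani Moakhar et al. (2026) showed that a $(1+\epsilon)$-approximate decision tree of depth $d$ can be learned from about $\ln^{2d+2}n$ labels under two assumptions: no path tests a feature twice, and the $n$ data points form a grid. They argued that both are necessary. We show that almost all of the data may be arbitrary, and we determine how much of it must be structured. First, every dataset is contained in one of size linear in $n$ whose **disagreement coefficient** is $2^{O(d)}$. On the grid this coefficient is unbounded. Second, adding $\gamma n$ points to any dataset reduces its **label complexity** under arbitrary labels to $O(\gamma^{-1}\ln n)+\tilde O(\gamma^{-1}\epsilon^{-1}+\epsilon^{-2})$, for fixed depth, dimension and confidence. Third, we prove a **lower bound** with the same three terms that holds however the points are added. Randomly setting a small fraction of the feature values to their extremes also gives logarithmic label complexity on every dataset.

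## 1 Introduction

An active learner sees an unlabeled dataset and pays for each label it requests. In the multiplicative model the labels are arbitrary, and the learner must return a classifier that makes at most $1+\epsilon$ times as many errors as the best one in its class.

Soltani Moakhar et al. (2026), henceforth SLGBH, studied this model for the class $H_d$ of decision trees of depth at most $d$ in which no root-to-leaf path tests a feature twice. On a full grid of $n$ points in fixed dimension, they proved that the disagreement coefficient $\theta$ lies between $\Omega(\ln^{d-1}n)$ and $O(\ln^d n)$. They deduced a label complexity of roughly $\ln^{2d+2}n+\epsilon^{-2}\ln^{2d}n$. They also showed that $\theta=\Omega(n)$ on the *diagonal* $\{(j,\dots,j):1\le j\le n\}$, and concluded that grid-like data is necessary.

This paper asks how far a dataset can be from an easy one. Completing $n$ points with $D$ features to a grid can take $n^D$ points. A much smaller completion turns out to have a smaller disagreement coefficient than the grid.

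**Theorem 1.1.** *Every dataset of $n$ points with $D$ features is contained in a dataset of $2^{O(d)}n\ln(2D)$ points on which $H_d$ has disagreement coefficient at most $4\cdot144^d$.*

The new points are copies of old points with some features moved to their minimum or maximum value. A small sample of such copies already suffices for learning. Let $Q(X,\epsilon,\delta)$ be the least number of queries with which a randomized algorithm finds a $(1+\epsilon)$-approximate tree in $H_d$ with probability at least $1-\delta$, for every labeling of $X$. Throughout, $n\ge2$ and $\epsilon,\delta\in(0,1/2]$.

**Theorem 1.2.** *For every dataset $S$ of $n$ points and every $\gamma\in(0,1]$, there is a dataset $T$ of at most $\gamma n$ points such that, for all $\epsilon$ and $\delta$,*
$$Q(S\cup T,\epsilon,\delta)\le 2^{O(d)}\ln\frac D\delta\cdot\left(\frac{\ln n}{\gamma}+\Big(\frac1{\gamma\epsilon}+\frac1{\epsilon^2}\Big)\ln^2\frac1{\gamma\epsilon}\right).$$

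With $\gamma=0.01$, more than 99% of the data is arbitrary. If the other parameters are constant, $O(\ln n)$ labels suffice, as for binary search. No other choice of added points does substantially better in the worst case.

**Theorem 1.3.** *Let $2\le d\le D$, let $\gamma,\epsilon\le1/40$, and let $n\ge4^d(\gamma\epsilon)^{-3}$. Let $S$ be the diagonal and let $T$ be any dataset of at most $\gamma n$ points. Then $S\cup T$ has disagreement coefficient $\Omega(2^d/\gamma)$, and*
$$Q(S\cup T,\epsilon,1/10)=\Omega\left(\frac{2^d\ln n}{\gamma}+\frac1{\gamma\epsilon}+\frac1{\epsilon^2}\right).$$
*This holds even for learners that may output an arbitrary labeling.*

For fixed $d$ and $D$, the first terms of the two theorems match up to a constant. The other terms match up to the factor $\ln^2\frac1{\gamma\epsilon}$. In particular, at constant accuracy, $n/\mathrm{polylog}(n)$ added points always suffice for polylogarithmic label complexity, and the diagonal needs that many.

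Errors in Theorem 1.2 are counted on all of $S\cup T$. This is unavoidable: if errors on $T$ were free, its labels could be meaningless and the diagonal would remain hard. One can also perturb the data instead of enlarging it.

**Theorem 1.4.** *Let $S$ be any dataset of $n$ points in $[0,1]^D$ and let $p\in(0,1/2]$. Independently set each coordinate of each point to $0$ with probability $p$ and to $1$ with probability $p$. With probability at least $1-1/n$, the resulting dataset $X$ satisfies*
$$Q(X,\epsilon,\delta)\le2^{O(d)}\ln\frac D\delta\,\ln\frac1{p\epsilon}\cdot\left(\frac{\ln n}{p^d}+\frac1{p^d\epsilon}+\frac1{\epsilon^2}\right).$$

Our contributions are:

- A condition on the data, unrelated to product structure, that bounds $\theta$ independently of $n$ and $D$.
- A nearly tight trade-off between added points and labels.
- Logarithmic label complexity for every dataset after a random perturbation.
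- A planar example showing how far the general bound of SLGBH in terms of $\theta$ can be improved (Corollary 4.5).

## 2 Related Works

**Disagreement Coefficient of Trees:** The coefficient is due to Hanneke (2007). Earlier analyses cover trees under the uniform distribution (Balcan et al., 2010), rectangles under product densities (Wiener et al., 2015), and trees on grids. SLGBH, the closest work, also allow weights in $[1,\lambda]$ on the grid, at the cost of a factor $\lambda^2$. All of these results start from a product measure.

**Arbitrary Datasets with Richer Answers:** Noiseless trees can be learned on arbitrary data if the learner may ask whether two points share a leaf (Hopkins et al., 2021), or if every leaf has its own label (Black et al., 2026). We use only binary labels, and they may be adversarial.

**Synthetic and Perturbed Data:** Wang and Dughmi (2026) study synthesized queries in the realizable case, and Sharma (2026) studies when a rich pool can replace them for halfspaces. Our added points are fixed before the labels and may be mislabeled like any other point. Our condition on the data is a one-sided analogue of the local smoothness of Awasthi et al. (2013). Kalai et al. (2009) give a smoothed analysis of the running time of tree learning under product distributions. Changing coordinates one at a time along a tree path is the hybrid technique of O'Donnell et al. (2005).

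**Agnostic Active Learning:** Pruning on the disagreement region under noise goes back to Balcan et al. (2006). Dasgupta et al. (2007) obtained linear dependence on $\theta$, and Hanneke (2025) removed $\theta$ from the $\epsilon^{-2}$ term. Theorem 4.1 is a bound of that kind, and we claim no priority for its form. We prove it because we need its stages separately. Its last stage controls variance in the spirit of Huang et al. (2015), using multiplicative weights. Tao (2025) gives multiplicative guarantees for monotone classifiers.

**Lower Bounds:** We use the standard hidden-interval argument (Dasgupta, 2005) and the biased-coin argument (Kääriäinen, 2006; SLGBH). The new step is to hide intervals at every scale against an arbitrary set of added points.

## 3 Disagreement Coefficient on Anchored Datasets

### 3.1 Formal Definitions

A dataset is a finite list of points. Repeated points are separate entries with their own labels, and all sizes count entries. Trees depend only on the order of the values of each feature, so we may assume that the points lie in $[0,1]^D$.

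**Definition 3.1 (Disagreement).** For a class $H$ and a dataset $X$, let $\Delta_X(g,h)$ be the number of entries on which $g$ and $h$ differ. Let $B(g,r)=\{h\in H:\Delta_X(g,h)\le r\}$. Let $\mathrm{DIS}(g,r)$ be the set of entries on which some member of $B(g,r)$ differs from $g$. Put
$$\theta(X;r_0)=\sup_{g\in H,\ r\ge r_0}\frac{|\mathrm{DIS}(g,r)|}{r}.$$
Since $\mathrm{DIS}(g,r)$ is empty for $r<1$, the disagreement coefficient of SLGBH is $\theta(X;1)$.

**Definition 3.2 (Boxes and Restrictions).** A *literal* is a set $I(i,0,t)=\{x:x_i<t\}$ or $I(i,1,t)=\{x:x_i\ge t\}$, where $t\in(0,1]$. Thus $x_i=b$ implies $x\in I(i,b,t)$. A *box* is an intersection of at most $2d$ literals. A *restriction* is a vector $\rho\in\{0,1,*\}^D$. The point $x^\rho$ is obtained from $x$ by setting $x_i$ to $\rho_i$ wherever $\rho_i\ne*$.

Each edge of a tree carries a literal. We identify a leaf with the intersection of the literals on its path.

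**Definition 3.3 (Anchored Dataset).** $X$ is *$(K,k)$-anchored* if, for every box $R$ and every restriction $\rho$ that fixes at most $d$ features,
$$|\{x\in X:x^\rho\in R\}|\le K\,(|X\cap R|+k).$$

### 3.2 An Upper Bound for Anchored Datasets

**Theorem 3.4.** *If $X$ is $(K,k)$-anchored, then for all $g\in H_d$ and $r>0$,*
$$|\mathrm{DIS}(g,r)|\le2\cdot16^dK\,(r+4^dk).$$

To see why, take a point on which a nearby tree $h$ differs from $g$. Follow its path in $h$, and push each tested feature to the extreme on the side the point takes. This never changes $h$. Either some step changes $g$, or the two trees still differ at the end. In both cases the point lies in a set whose members all reveal a difference between $g$ and $h$ once restricted, so anchoring makes that set small. These sets form at most $16^d$ nested families, which depend only on $g$. The proof is in Appendix A.

### 3.3 Anchoring an Arbitrary Dataset

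Theorem 1.1 follows by applying one balanced family of restrictions to every point. The other two constructions are random. A *$p$-noisy copy* of a point is obtained as in Theorem 1.4. In the next two lemmas, $k=(2d+1)\ln(4nD)$.

**Lemma 3.5.** *Let each point of $S$ independently, with some fixed probability, contribute one $p$-noisy copy to a dataset $Y$. Put $\mu(R)=\mathbb E|Y\cap R|$. With probability at least $1-\frac1{2n}$, every box satisfies*
$$\mu(R)/2-k\le|Y\cap R|\le2\mu(R)+k,\tag{1}$$
*and $Y$ is $(5p^{-d},k)$-anchored.*

**Lemma 3.6.** *Let $K=8\cdot9^d/\gamma$. There is a $(5\cdot3^d,k)$-anchored dataset $T$ of at most $\gamma n$ points such that $X=S\cup T$ is $(K,k)$-anchored and*
$$\Delta_X(g,h)\le K\,(\Delta_T(g,h)+4^dk)\qquad\text{for all }g,h\in H_d.\tag{2}$$

### 3.4 Necessity of Assumptions

Adding points cannot remove the other assumption of SLGBH. Theorem 1.4 also needs both extremes, and its factor $p^{-d}$ cannot be avoided.

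**Proposition 3.7.** *Let $d\ge2$ and $\delta=1/10$.*

1. *If a path may test a feature twice, every dataset containing the diagonal requires at least $0.8n$ queries.*
2. *Take the points $(j,n+1-j)/(n+1)$ for $1\le j\le n$, and set some coordinates to $0$. If $m$ points are unchanged, at least $0.8m$ queries are required.*
3. *Fix $p$, $d$ and $D\ge dp^{-d}$, and let $S\subset(0,1)^D$. With probability tending to $1$ as $n\to\infty$, the dataset of Theorem 1.4 requires at least $0.8\lfloor p^{-d}/10\rfloor$ queries.*

## 4 A Multiplicative-Error Algorithm and a Matching Lower Bound

### 4.1 The General Algorithm

**Problem Setup.** Let $H$ have VC dimension at most $V$, where $V\ge1$, and let $X$ have $N\ge2$ entries. We identify classifiers that agree on $X$. Let $\mathrm{err}(h)$ be the *number* of errors of $h$, let $h^*$ minimize it, and put $\mathrm{opt}=\mathrm{err}(h^*)$. Fix $r_0\ge1$ and $\theta\ge\max\{2,\theta(X;r_0)\}$. Write
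$$\eta=\max\{\mathrm{opt},r_0\},\qquad L=V\ln\frac\theta\epsilon+\ln\frac1\delta.$$

**Theorem 4.1.** *A $(1+\epsilon)$-approximate classifier can be found with probability at least $1-\delta$ using*
$$O\Big(\Big(\theta\ln N+\frac\theta\epsilon+\frac1{\epsilon^2}\Big)L+\theta r_0\Big)\ \text{ queries.}$$

**Algorithmic Details.** For $r\ge r_0$, a *$(g,r)$-probe* draws at most one entry and queries its label. Each entry of $\mathrm{DIS}(g,r)$ is drawn with probability $1/(\theta r)$, and nothing is drawn with the remaining probability. After $m$ independent probes, $\widehat{\mathrm{err}}(h)$ denotes $\theta r/m$ times the number of probes on which $h$ errs. Below, $C$ is a large absolute constant.

**Prune$(U,r,r_{\min})$.** While $r>r_{\min}$, perform the following round.

1. Let $g$ be the first member of $U$ in a fixed order. Make $\lceil C\theta(V\ln\theta+\ln\frac1\delta)\rceil$ fresh $(g,r)$-probes.
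2. Let $U'=\{h\in U:\widehat{\mathrm{err}}(h)\le r/8\}$. If $U'$ is empty, return $g$.
3. If $U'$ has diameter at most $r/2$, replace $(U,r)$ by $(U',r/2)$. Otherwise change nothing.

After the loop, return any member of $U$.

**Locate$(g)$.** Consider the scales $r=2^jr_0$ with $j\ge0$, from the least one that is at least $4N$ down to $r_0$. At each scale make $\lceil C\theta\ln\frac1\delta\rceil$ fresh $(g,r)$-probes. Return the first $r$ with $\widehat{\mathrm{err}}(g)>r/8$, or $r_0$ if there is none.

**Finish$(g)$.** Let $r=\mathrm{Locate}(g)$. If $r\le4160r_0$, query all of $\mathrm{DIS}(g,r)$ and return the best member of $B(g,r)$. Otherwise run the procedure Refine of Appendix B.3 with $\alpha=\epsilon/20800$. Refine learns where the errors of $g$ are concentrated and then samples there.

**Lemma 4.2.** *Suppose that $h^*\in U$, that $U$ has diameter at most $r$, and that $r_{\min}\ge r_0$. With probability at least $1-\delta$, Prune returns $g$ with $\Delta_X(g,h^*)\le\max\{64\,\mathrm{opt},r_{\min}\}$ after $O\big(\theta(V\ln\theta+\ln\frac1\delta)\ln(2+r/r_{\min})\big)$ queries.*

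**Lemma 4.3.** *Locate makes $O(\theta\ln N\ln\frac1\delta)$ queries. With probability at least $1-\delta$, its output satisfies $\Delta_X(g,h^*)\le r\le\max\{64\,\mathrm{err}(g),r_0\}$, and $g$ makes at most $r$ errors on $\mathrm{DIS}(g,r)$.*

**Lemma 4.4.** *If $\Delta_X(g,h^*)\le64\eta$, then Finish returns a $(1+\epsilon)$-approximate classifier with probability at least $1-2\delta$. It makes $O\big(\theta\ln N\ln\frac1\delta+\theta r_0+(\theta/\epsilon+\epsilon^{-2})L\big)$ queries.*

Theorem 4.1 follows by applying Finish to the output of Prune$(H,N,r_0)$, with $\delta/3$ in place of $\delta$. Here and below, a run that exceeds its query budget is stopped and counted as a failure.

### 4.2 The Decision Tree Case

The class $H_d$ has VC dimension $O(2^d(d+\ln D))$ (SLGBH, Appendix A). For Theorem 1.4, Lemma 3.5 and Theorem 3.4 give $\theta(X;4^dk)\le20(16/p)^d$. Substituting this into Theorem 4.1 proves it.

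The same substitution for Theorem 1.2 would lose a logarithmic factor in the term $\gamma^{-1}\ln n$. We avoid the loss by first running Prune on $T$ alone, where the coefficient is $2^{O(d)}$. By (2), only $O(\ln K)$ scales of pruning then remain on the whole dataset. Appendix B.4 gives the details.

### 4.3 Lower Bound

For Theorem 1.3 we choose a position $a$ on the diagonal such that, for every $s$, the slab of width $s$ following $a$ contains $O(\gamma s)$ added points. This is a discrete form of Riesz's rising sun lemma. A tree of depth two can then flip a diagonal interval at distance $s$ from the threshold $a$ while flipping only $O(\gamma s)$ added points. The learner must therefore inspect intervals of length $O(\gamma s)$ at that distance. There are $\Omega(1/\gamma)$ of them at each of $\Omega(\ln n)$ scales. The term $1/(\gamma\epsilon)$ comes from labeling the added points at random.

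SLGBH's bound for general classes is $\theta^2\ln n+\theta^2/\epsilon^2$, apart from factors of $V$ and further logarithms. For bounded $V$ and constant $\delta$, the next result shows that Theorem 4.1 is the best possible improvement, up to the factor $\ln(\theta/\epsilon)$.

**Corollary 4.5.** *Let $\lambda\ge40$ be an integer, let $\epsilon\le1/40$, and let $n\ge16(\lambda/\epsilon)^3$. There is a planar dataset of $\Theta(n)$ points on which $H_2$ has disagreement coefficient $\theta=\Theta(\lambda)$ and requires $\Omega(\theta\ln n+\theta/\epsilon+\epsilon^{-2})$ queries at $\delta=1/10$.*

## 5 Conclusion

For trees that test each feature at most once per path, logarithmic label complexity does not require a grid. It is enough that a small part of the data consists of copies with features at their extremes. With $\gamma n$ added points, the optimal coefficient of $\ln n$ is $\Theta(1/\gamma)$. The factor $\ln^2\frac1{\gamma\epsilon}$ in the other terms and the base of the exponential in $d$ remain open. Our algorithm enumerates the class, and we make no claim about its running time.

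## Appendix Outline

Appendix A proves the bounds on the disagreement coefficient. Appendix B analyzes the algorithm and proves Theorem 1.2. Appendix C proves the lower bounds.

## A Disagreement Coefficient Proofs

### A.1 Proof of Theorem 3.4

**The chains.** A *relaxation* of a leaf $\ell$ of $g$ is the intersection of some subset of its literals. There are at most $4^d$ pairs of a leaf and a relaxation. For any restriction $\rho$, the set $\{y:y^\rho\in\ell\}$ is either empty or the relaxation that drops the literals on the features fixed by $\rho$.

We define two kinds of *chains*, that is, families of nested sets.

- Each relaxation $F$ of a leaf forms a chain by itself.
- Let $F,F'$ be relaxations of distinct leaves $\ell,\ell'$. Let $i$ be the feature tested at their lowest common ancestor, and let $b\in\{0,1\}$ be the side containing $\ell'$. The sets $F\cap F'\cap I(i,b,t)$, for $t\in(0,1]$, form a chain.

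Counting the first kind as pairs with $\ell=\ell'$ and $F=F'$, there are at most $16^d$ chains.

Call a set *small* if it contains at most $2K(r+4^dk)$ entries of $X$. By nesting, the union of the small members of one chain is small. So it suffices to place each $x\in\mathrm{DIS}(g,r)$ in a small member of a chain.

**Restricting along a path.** Choose $h\in B(g,r)$ with $h(x)\ne g(x)$, and let $A=\{y\in[0,1]^D:h(y)\ne g(y)\}$. This is a disjoint union of at most $4^d$ boxes, each the intersection of two leaves. Summing Definition 3.3 over these boxes gives
$$|\{y\in X:y^\rho\in A\}|\le K(r+4^dk)\tag{3}$$
whenever $\rho$ fixes at most $d$ features.

Let $v_0,\dots,v_m$ be the path of $x$ in $h$, and let $h_j$ be the subtree rooted at $v_j$. Let $\rho_j$ set feature $i$ to $b$ for each literal $I(i,b,t)$ on the first $j$ edges. No feature repeats on a path. Hence $\rho_j$ is well defined, every point $y^{\rho_j}$ reaches $v_j$, and $h_j$ tests no feature fixed by $\rho_j$. Therefore
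$$h(y^{\rho_j})=h_j(y)\qquad\text{for every }y\in[0,1]^D.\tag{4}$$
Let $\ell_j$ be the leaf of $g$ containing $x^{\rho_j}$, and put $F_j=\{y:y^{\rho_j}\in\ell_j\}$. Since $x\in F_j$, the set $F_j$ is a relaxation of $\ell_j$.

**Case 1: all the leaves $\ell_j$ have the same label.** That label is $g(x)$, because $\rho_0$ fixes nothing. For every $y\in F_m$ we have $g(y^{\rho_m})=g(x)$, while $h(y^{\rho_m})=h(x)$ by (4). Thus $y^{\rho_m}\in A$. By (3), $F_m$ is small.

**Case 2: some $\ell_{j-1}$ and $\ell_j$ have different labels.** Let $I(i,b,t)$ be the literal on the $j$th edge. The points $x^{\rho_{j-1}}$ and $x^{\rho_j}$ differ only in feature $i$, where the second has value $b$. So the lowest common ancestor of $\ell_{j-1}$ and $\ell_j$ tests feature $i$, and $\ell_j$ lies on side $b$. It follows that
$$E=F_{j-1}\cap F_j\cap I(i,b,t)$$
belongs to one of our chains. It also contains $x$.

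For every $y\in E$ we have $g(y^{\rho_{j-1}})\ne g(y^{\rho_j})$. On the other hand, (4) and $y\in I(i,b,t)$ give
$$h(y^{\rho_{j-1}})=h_{j-1}(y)=h_j(y)=h(y^{\rho_j}).$$
So one of $y^{\rho_{j-1}}$ and $y^{\rho_j}$ lies in $A$. Two applications of (3) show that $E$ is small. ∎

### A.2 Proof of Theorem 1.1

Let $S$ be the given dataset. Call $x\in S$ *active* for a box $R$ if $x^\tau\in R$ for some restriction $\tau$, and let $a(R)$ be the number of active entries. We use two facts.

- If $(x^\sigma)^\rho\in R$, then $x$ is active, since a composition of restrictions is a restriction.
- If $x^\tau\in R$, then $x^\sigma\in R$ for every $\sigma$ that agrees with $\tau$ on the at most $2d$ features of $R$.

Draw $M=\lceil17d\,9^d\ln(3D+1)\rceil$ independent uniform restrictions. There are at most $(3D+1)^{2d}$ patterns of the symbols $0,1,*$ on at most $2d$ features. By Chernoff's bound, a given pattern occurs fewer than $M9^{-d}/2$ times with probability at most $\exp(-M9^{-d}/8)$. Hence there is a list $\Sigma$ of $M$ restrictions in which every pattern occurs at least that often. Permuting the three symbols separately in each coordinate preserves this property, so we may assume that $\Sigma$ contains $(*,\dots,*)$.

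Let $X$ consist of all $x^\sigma$ with $x\in S$ and $\sigma\in\Sigma$. Then $X$ contains $S$, and the two facts give
$$|\{y\in X:y^\rho\in R\}|\le M\,a(R)\le2\cdot9^d|X\cap R|.$$
Apply Theorem 3.4 with $K=2\cdot9^d$ and $k=0$. ∎

*Remark.* Repeated points are not essential. Suppose that $D>2d$, that $S\subset(0,1)^D$, and that no two points share a value of any feature. Let $\Sigma$ consist of all restrictions containing a $*$. The resulting points are distinct, and there are at most $3^Dn$ of them. Every pattern has frequency at least $9^{-d}/3$, so the coefficient is at most $6\cdot144^d$.

### A.3 Proof of Lemma 3.5

A sum $Z$ of independent indicators with mean $\mu$ satisfies $\mathbb Ee^{Z}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-\mu/2}$. By Markov's inequality, each side of (1) fails with probability at most $e^{-k}$. Each feature has at most $n+2$ possible values, so there are at most $(4nD)^{2d}$ distinct boxes on the possible points. A union bound proves (1).

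Let $\rho$ fix at most $d$ features, and suppose that $R'=\{y:y^\rho\in R\}$ is nonempty. Then $R'$ is a box that does not depend on the fixed features. A point of $R'$ that takes the values of $\rho$ on those features lies in $R$. Since coordinates are perturbed independently, $\mu(R)\ge p^d\mu(R')$. By (1),
$$|Y\cap R'|\le2p^{-d}\mu(R)+k\le4p^{-d}(|Y\cap R|+k)+k\le5p^{-d}(|Y\cap R|+k).\qquad∎$$

### A.4 Proof of Lemma 3.6

Let each point of $S$ contribute a $\frac13$-noisy copy to $T$ with probability $\gamma/2$. By Markov's inequality, $|T|\le\gamma n$ with probability at least $1/2$. Fix an outcome in which this holds together with the conclusions of Lemma 3.5.

A $\frac13$-noisy copy is $x^\sigma$ for a uniform restriction $\sigma$. The second fact of A.2 gives $\mu(R)\ge\frac\gamma2 9^{-d}a(R)$. By the first fact, every $y\in X$ with $y^\rho\in R$ is an active entry or the only copy of one. Using (1),
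$$|\{y\in X:y^\rho\in R\}|\le2a(R)\le K(|T\cap R|+k).$$
Thus $X$ is $(K,k)$-anchored. For (2), let $\rho$ fix nothing and sum over the at most $4^d$ disjoint boxes on which $g$ and $h$ differ. ∎

## B Algorithm Proofs

We use two published results about a family of sets of VC dimension at most $V$.

**Relative approximation** (Li et al., 2001). There is an absolute constant $C_0$ such that the following holds for all $\nu,\delta\in(0,1/2]$. Take at least $C_0\nu^{-1}(V\ln\frac1\nu+\ln\frac1\delta)$ independent samples. With probability at least $1-\delta$, every set of probability at least $\nu$ has empirical frequency at least half its probability.

**Packing** (Haussler, 1995). Suppose the ground set is finite and any two sets differ on at least a $\nu$ fraction of it. Then the family has at most $e(V+1)(2e/\nu)^V$ members.

We also need a tail bound. Fix $h$, make $m$ probes at scale $r$, and suppose that $z=m/(8\theta)\ge1$. The number of probes on which $h$ errs has mean at most $8z\,\mathrm{err}(h)/r$. Chernoff's bound gives $\Pr[\widehat{\mathrm{err}}(h)>r/8]\le(8e\,\mathrm{err}(h)/r)^z$. Since $e/8<1/e$, summing over any geometric sequence of scales with ratio two gives
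$$\sum_{r\ge64\,\mathrm{err}(h)}\Pr\big[\widehat{\mathrm{err}}(h)>r/8\big]\le2e^{-z}.\tag{5}$$

### B.1 Proof of Lemma 4.2

Call a round *conclusive* if it returns or halves $r$. Apply relative approximation with $\nu=1/(4\theta)$ to the error sets of the classifiers on $R=\mathrm{DIS}(g,r)$. With probability at least $1-\delta/4$, every member of $U'$ makes at most $r/4$ errors on $R$. Members of $U$ agree outside $R$, and wherever two of them differ, one errs. So $U'$ then is empty or has diameter at most $r/2$, and the round is conclusive.

At most $s=\lceil\log_2(2+r/r_{\min})\rceil$ conclusive rounds occur, where $r$ is the initial scale. If there are more than $2s$ rounds, at least $s$ of the first $2s$ are inconclusive. By Markov's inequality this has probability at most $\delta/2$.

Given $U$, the rounds at one scale are independent and identically distributed. Hence the conclusive round discards $h^*$ with at most twice the probability that a single round does. By (5), $h^*$ is discarded at some scale $r\ge64\,\mathrm{opt}$ with probability at most $4e^{-z}\le\delta/2$. If this does not happen, the procedure reaches a scale $r\le\max\{64\,\mathrm{opt},r_{\min}\}$ with $h^*\in U$. Its output lies in that same $U$, whose diameter is at most $r$. ∎

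### B.2 Proof of Lemma 4.3

There are $O(\ln N)$ scales, which gives the query bound. Imagine that the probes for all scales are drawn in advance. Call a scale $r$ *heavy* if $g$ makes more than $r/4$ errors on $\mathrm{DIS}(g,r)$.

If a heavy scale exists, Chernoff's bound shows that the largest one meets the stopping condition except with probability $e^{-z/4}$. By (5), no scale $r\ge64\,\mathrm{err}(g)$ meets it, except with probability $2e^{-z}$. These probabilities sum to at most $\delta$. Outside these events, the output satisfies $r\le\max\{64\,\mathrm{err}(g),r_0\}$, and no larger scale is heavy.

Suppose that $\Delta_X(g,h^*)>r$. Take the scale $r'>r$ with $r'/2<\Delta_X(g,h^*)\le r'$. Since $h^*$ is optimal, $g$ errs on at least half of the entries where the two differ. These entries lie in $\mathrm{DIS}(g,r')$, so $r'$ is heavy, a contradiction.

Finally, either $r\ge4N$, or $2r$ is a scale that is not heavy. In both cases $g$ makes at most $r$ errors on $\mathrm{DIS}(g,r)$. ∎

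### B.3 Refine and the Proof of Lemma 4.4

Assume the conclusions of Lemma 4.3. Since $\mathrm{err}(g)\le65\eta$, we have $h^*\in B(g,r)$ and $r\le4160\eta$. If $r\le4160r_0$, Finish finds an optimal classifier with $O(\theta r_0)$ further queries. Otherwise $\eta=\mathrm{opt}$, so $5\alpha r\le\epsilon\,\mathrm{opt}$. It remains to find a classifier with at most $\mathrm{opt}+5\alpha r$ errors.

Let $R=\mathrm{DIS}(g,r)$. If $R$ is empty, Refine returns $g$, which is optimal. Otherwise let $E\subseteq R$ be the set of entries on which $g$ errs, so that $|E|\le r$. A query reveals whether an entry of $R$ lies in $E$.

Let $\mathcal N$ be a maximal subset of $B(g,r)$ with pairwise distances greater than $\alpha r$. By the packing bound on $R$,
$$\Lambda:=\ln(4|\mathcal N|/\delta)=O(L).$$
For $h\in\mathcal N$, let $A_h\subseteq R$ be the set where $h\ne g$. Then $|A_h|\le r$ and
$$\mathrm{err}(h)=\mathrm{err}(g)+|A_h|-2|A_h\cap E|.\tag{6}$$

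**Step 1: learn sampling weights.** Set $w_0(h)=1$ for $h\in\mathcal N$, and write $W_t=\sum_hw_t(h)$. For $t=1,\dots,m_1$, where $m_1=\lceil\theta\Lambda/\alpha\rceil$, define
$$\beta_t(x)=\alpha+\frac1{W_{t-1}}\sum_{h:\,x\in A_h}w_{t-1}(h)\qquad(x\in R).$$
Make one $(g,r)$-probe. If it draws an entry $x\in A_h\cap E$, put $u_t(h)=\alpha/\beta_t(x)$. Otherwise put $u_t(h)=0$. Update $w_t(h)=w_{t-1}(h)(1+u_t(h))$. At the end, let $\beta$ be the average of $\beta_1,\dots,\beta_{m_1}$.

Write $\tau=\alpha m_1/\theta\ge\Lambda$. The total weight changes only when the probe lies in $E$, which has probability at most $1/\theta$. It then grows by a factor of at most $1+\alpha$. So $\mathbb EW_{m_1}\le|\mathcal N|e^\tau$, and $\ln W_{m_1}\le3\tau$ except with probability $e^{-\Lambda}$.

The conditional mean of $u_t(h)$ given the past is
$$\bar u_t(h)=\frac{\alpha}{\theta r}\sum_{x\in A_h\cap E}\frac1{\beta_t(x)}.$$
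We have $u_t(h)\in[0,1]$, and $(1+u)^{-1}\le1-u/2$ on that interval. Therefore $\exp\big(\frac12\sum_{s\le t}\bar u_s(h)\big)/w_t(h)$ is a supermartingale starting at $1$. By Markov's inequality, except with probability $e^{-\Lambda}$ for each $h$,
$$\tfrac12\sum_t\bar u_t(h)\le\ln w_{m_1}(h)+\Lambda\le4\tau.$$
Convexity of $v\mapsto1/v$ now gives, for all $h\in\mathcal N$,
$$\sum_{x\in A_h\cap E}\frac1{\beta(x)}\le\frac r\tau\sum_t\bar u_t(h)\le8r.\tag{7}$$
By construction, $\beta\ge\alpha$ and $Z:=\sum_{x\in R}\beta(x)\le(\alpha\theta+1)r$.

**Step 2: estimate.** Query $m_2=\lceil17\Lambda(\alpha\theta+1)/\alpha^2\rceil$ entries drawn independently from the distribution $\beta/Z$. The variable $Z\,\mathbf 1[x\in A_h\cap E]/\beta(x)$ has mean $|A_h\cap E|$ and lies in $[0,Z/\alpha]$. By (7), its second moment is at most $8rZ$. By Bernstein's inequality, its sample mean deviates by more than $\alpha r$ with probability at most
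$$2\exp\big(-m_2\alpha^2r/(17Z)\big)\le2e^{-\Lambda}.$$

Refine returns the member of $\mathcal N$ that minimizes the resulting estimate of $|A_h|-2|A_h\cap E|$. By (6), its error is within $4\alpha r$ of the least error in $\mathcal N$. By maximality of $\mathcal N$, that least error is at most $\mathrm{opt}+\alpha r$.

The two steps fail with probability at most $(1+3|\mathcal N|)e^{-\Lambda}\le\delta$. They use $m_1+m_2=O((\theta/\epsilon+\epsilon^{-2})L)$ queries. ∎

### B.4 Proof of Theorem 1.2

Take $T$, $X$ and $K$ from Lemma 3.6, and set $r_0=4^dk$. By Theorem 3.4, we may use $\theta=4\cdot16^dK$ on $X$ and $\theta=20\cdot48^d$ on $T$. The quantities $h^*$, $\mathrm{opt}$ and $\eta$ refer to $X$. Run the following steps with $\delta/5$ in place of $\delta$.

1. Run Prune$(H_d,n,r_0)$ on $T$, obtaining $g_0$. The best tree on $T$ makes at most $\mathrm{opt}$ errors there, so it differs from $h^*$ on at most $2\,\mathrm{opt}$ entries of $T$. Lemma 4.2 gives $\Delta_T(g_0,h^*)\le66\eta$. By (2), $\mathrm{err}(g_0)\le68K\eta$.
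2. Run Locate$(g_0)$ on $X$. By Lemma 4.3, its output satisfies $\Delta_X(g_0,h^*)\le r_1\le4352K\eta$.
3. Run Prune$(B(g_0,r_1),2r_1,r_{\min})$ on $X$ with $r_{\min}=\max\{r_0,r_1/(4352K)\}$. Since $r_{\min}\le\eta$, its output $g$ satisfies $\Delta_X(g,h^*)\le64\eta$.
4. Return Finish$(g)$, which is $(1+\epsilon)$-approximate by Lemma 4.4.

Up to a common factor $2^{O(d)}\ln(D/\delta)$, the four steps cost
$$\ln n,\qquad\frac{\ln n}\gamma,\qquad\frac1\gamma\ln^2\frac2\gamma,\qquad\frac{\ln n}\gamma+\Big(\frac1{\gamma\epsilon}+\frac1{\epsilon^2}\Big)\ln\frac1{\gamma\epsilon}.$$
Their sum is within the stated bound. ∎

## C Lower Bound Proofs

Throughout, the learner makes at most $q$ queries, succeeds with probability at least $9/10$, and may output any labeling.

**Lemma C.1.** *Let $g$ be in the class, and let $J_1,\dots,J_M$ be disjoint sets of entries. Let $y_i$ be the labeling $g$ flipped on $J_i$. If $\mathrm{err}(g)>2\,\mathrm{opt}$ under every $y_i$, then $q\ge0.8M$.*

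*Proof.* Under the labeling $g$ the optimum is zero, so the learner outputs that labeling with probability at least $9/10$. In this run, some $J_i$ is queried with probability at most $q/M$. Under $y_i$ the learner therefore outputs $g$, and fails, with probability at least $9/10-q/M$. ∎

### C.1 Proof of Theorem 1.3

We use the original coordinates $s_j=(j,\dots,j)$ and prove each term separately.

**The term $2^d\gamma^{-1}\ln n$.** Let $P=2^{d-2}$ and $m=\lfloor n/P\rfloor$. Take a balanced tree that tests features $3,\dots,d$, one per level, and cuts space into $P$ cells, each containing at least $m$ consecutive diagonal points. At least $P/2$ cells contain at most $2\gamma n/P\le4\gamma m$ entries of $T$. Call these cells *light*.

Fix a light cell containing $s_{c+1},\dots,s_{c+m}$. Let $t_j$ count the entries of $T$ in this cell with $j\le x_1<j+1$. Choose $a\in\{c,\dots,c+m\}$ to maximize $\sum_{j=c+1}^a(t_j-8\gamma)$. The maximum is nonnegative, so $a\le c+m/2$. Maximality also gives
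$$\sum_{j=a+1}^vt_j\le8\gamma(v-a)\qquad\text{for }a<v\le c+m.\tag{8}$$
In each light cell let $g=\mathbf 1[x_1<a+1]$, with that cell's value of $a$. In the other cells let $g=0$.

For an interval $J=\{u,\dots,v\}$ with $a<u\le v\le c+m$, define $h_J$ by changing $g$ in this cell only. It tests $x_2\ge u$, and outputs $\mathbf 1[x_1<v+1]$ if the test holds and $\mathbf 1[x_1<a+1]$ otherwise. Then $h_J\in H_d$, and it differs from $g$ exactly on the part of the cell where
$$x_2\ge u\quad\text{and}\quad a+1\le x_1<v+1.$$
The entries of $S$ in this region are the $s_j$ with $j\in J$. By (8), the region contains at most $8\gamma(v-a)$ entries of $T$.

Taking $J=\{v\}$ with $v-a\le1/(8\gamma)$ gives $h_J\in B(g,2)$. Hence $|\mathrm{DIS}(g,2)|\ge\frac P2\lfloor\frac1{8\gamma}\rfloor$, which proves the bound on the disagreement coefficient.

Now flip the labeling $g$ on the entries $s_j$ with $j\in J$. Then $\mathrm{err}(g)=|J|$ and $\mathrm{opt}\le\mathrm{err}(h_J)\le8\gamma(v-a)$. So $J$ can be used in Lemma C.1 whenever $|J|>16\gamma(v-a)$.

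Set $b_0=\lfloor m/2\rfloor$. As long as $b_i\ge1/\gamma$, put
$$b_{i+1}=b_i-\lfloor16\gamma b_i\rfloor-1,\qquad J_i=\{a+b_{i+1}+1,\dots,a+b_i\}.$$
These intervals are disjoint and long enough. Since $b_{i+1}\ge(1-17\gamma)b_i\ge e^{-34\gamma}b_i$, there are at least $\ln(\gamma b_0)/(34\gamma)$ of them. Moreover, $\gamma b_0\ge\gamma n/2^d\ge\sqrt n$. Applying Lemma C.1 to the intervals from all light cells gives $q=\Omega(2^d\gamma^{-1}\ln n)$.

**The term $1/(\gamma\epsilon)$.** Let $\ell=\lceil2\gamma\epsilon n\rceil$, and take $M=\lfloor n/\ell\rfloor\ge10$ disjoint diagonal intervals of length $\ell$. Choose one of them, $J=\{u,\dots,v\}$, uniformly. Label $S$ by the indicator of $J$, and label $T$ by independent fair coins. Suppose that $q\le M/10$.

The tree $\mathbf 1[x_2\ge u,\ x_1<v+1]$ makes no errors on $S$. By Hoeffding's inequality, $\mathrm{opt}\le|T|/2+2\sqrt n$ except with probability $e^{-8}$. Given the learner's view, the unqueried labels of $T$ remain independent fair coins. So its output makes at least $(|T|-q)/2-2\sqrt n$ errors on $T$, except with probability $e^{-8}$.

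Compare with the run that uses the same coins but labels all of $S$ by $0$. That run is independent of $J$, so it queries $J$ with probability at most $1/10$. If it does not, the two runs coincide. The $M$ interval indicators have pairwise distance $2\ell$ on $S$, so the output of that run is at distance less than $\ell$ from at most one of them. Thus the actual output makes at least $\ell$ errors on $S$ with probability at least $0.9-1/M\ge0.8$.

When all three events hold, the error exceeds $(1+\epsilon)\,\mathrm{opt}$ by at least
$$\ell-\frac{\epsilon|T|}2-\frac q2-6\sqrt n>0.$$
Here we used $q\le\sqrt n$ and $\gamma\epsilon n\ge8\sqrt n$. The learner then fails with probability greater than $1/10$, a contradiction. Hence $q>M/10=\Omega(1/(\gamma\epsilon))$.

**The term $\epsilon^{-2}$.** Let $N=|S\cup T|$. We may assume that $q\le\epsilon^{-2}$. The hypothesis on $n$ then gives $q\le\epsilon N$ and $2\sqrt N\le\epsilon N/4$.

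Choose a uniform bit $b$, and let each label independently equal $b$ with probability $\frac12+2\epsilon$. Hoeffding's inequality for the constant tree $b$ gives $\mathrm{opt}\le(\frac12-\frac74\epsilon)N$, and so $(1+\epsilon)\,\mathrm{opt}\le(\frac12-\frac54\epsilon)N$, except with probability $e^{-8}$.

Let $\hat b$ be the majority value of the output on the unqueried entries. Condition on $b$ and the learner's view. If $\hat b\ne b$, the expected number of errors on those entries is at least $(N-q)/2$. The output then makes at least $(\frac12-\frac34\epsilon)N$ errors, except with probability $e^{-8}$.

Therefore $\Pr[\hat b\ne b]\le1/10+2e^{-8}<1/8$. The laws of the learner's view under $b=0$ and $b=1$ thus have total variation distance at least $3/4$. Their KL divergence is $O(q\epsilon^2)$, so Pinsker's inequality gives $q=\Omega(\epsilon^{-2})$. ∎

### C.2 Proof of Corollary 4.5

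Scale the planar diagonal into $(0,1)^2$. Let $T$ consist of all nine restrictions of each $s_j$ whose index is divisible by $9\lambda$. Then $|T|\le n/\lambda$.

Fix a box $R$ and a restriction $\rho$. The indices $j$ with $s_j^\rho\in R$ form an interval $J$. Each multiple of $9\lambda$ in $J$ gives an entry of $T\cap R$, so $|J|\le9\lambda(|T\cap R|+1)$. On the entries of $T$, applying $\rho$ is a map into $T$ that is at most nine-to-one. Thus $S\cup T$ is $(9\lambda+9,1)$-anchored, and Theorem 3.4 gives $\theta=O(\lambda)$. Theorem 1.3 with $\gamma=1/\lambda$ gives $\theta=\Omega(\lambda)$ and the query bound. ∎

### C.3 Proof of Proposition 3.7

Each part applies Lemma C.1 with $g=0$.

1. Let $J_j$ consist of the entries with $x_1=j$. Two tests of the first feature isolate this nonempty set, so the flipped labeling has $\mathrm{opt}=0$.
2. For an unchanged point $s$, the quadrant $\{x:x_1\ge s_1,\ x_2\ge s_2\}$ contains no other entry. Flipping $s$ therefore leaves $\mathrm{opt}=0$.
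3. Take $M=\lfloor p^{-d}/10\rfloor$ disjoint blocks of $d$ features. Let $h_i\in H_d$ indicate that all features in block $i$ equal $1$. Let $J_i$ be the set of entries on which $h_i=1$ and every other $h_j=0$. On a perturbed point, the events $h_i=1$ are independent and have probability $p^d$. So $|J_i|/n$ converges in probability to $p^d(1-p^d)^{M-1}\ge0.9p^d$. Under $y_i$, the quantity $\mathrm{err}(h_i)/n$ converges in probability to at most $0.1p^d$. With probability tending to $1$, we therefore have $\mathrm{err}(g)=|J_i|>2\,\mathrm{opt}$ for every $i$. ∎
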